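# Cyclic Flats Determine When Local Search Works for Clustering with Constrained Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with fair-center representation, the opened facilities must meet quotas for several demographic groups. Local search with constant-size swaps gives a constant-factor approximation when the number of groups is constant, and can fail otherwise. The number of groups, however, depends on how a constraint is written down. We ask which property of the constraint itself makes local search work, and answer this for every matroid constraint. Let $h$ be the length of a longest chain of cyclic flats of the matroid. For $k$-median, $k$-means, and every other power $z\ge1$ of the distance, the $p$-swap heuristic

(i) has a locality gap bounded in terms of $h$ and $z$ if $p\ge h$, and

(ii) has an infinite locality gap if $p<h$.

We also determine how large a finite gap can be. For $k$-median it is at most $4h+3$, and it is $O(\log k/\log\log k)$ whatever the value of $h$. For metric $k$-means it is $O(9^h)$. All three bounds are tight up to constant factors, already for group quotas.

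## 1 Introduction

Center-based clustering summarizes a data set by a few facilities that serve the clients cheaply. When the summary should also reflect the demographics of the data, one restricts which sets of facilities may be opened (Kleindessner, Awasthi, and Morgenstern 2019). In the *representative $k$-median* (REP-$k$-MED) problem, the facilities are divided into $\ell$ groups $\mathcal G_1,\dots,\mathcal G_\ell$, and at least $r[t]$ of the $k$ opened facilities must come from $\mathcal G_t$ (Thejaswi, Ordozgoiti, and Gionis 2021). Other models add upper bounds (Hotegni, Mahabadi, and Vakilian 2023). In these models the feasible $k$-sets are the bases of a matroid, which leads to the following problem.

**Definition 1 (Matroid clustering)** *An instance consists of finite sets $\mathcal C$ of clients and $\mathcal F$ of facilities located in a metric space with distance $d$, a matroid $M$ of rank $k\ge1$ on $\mathcal F$, and a real number $z\ge1$. Several clients and facilities may share a location. A feasible solution is a base $\mathcal S$ of $M$, and $\mathrm{cost}(\mathcal S)=\sum_{j\in\mathcal C}d(j,\mathcal S)^z$. The minimum cost is denoted by $\mathrm{opt}$.*

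The values $z=1$ and $z=2$ give the $k$-median and $k$-means objectives. We study the following heuristic.

> **Algorithm 1: The $p$-swap heuristic**
>
> **Input:** An instance of matroid clustering and an integer $p\ge 1$
>
> 1. Choose any base $\mathcal S$.
> 2. While some base $\mathcal S'$ has $|\mathcal S'\setminus\mathcal S|\le p$ and $\mathrm{cost}(\mathcal S')<\mathrm{cost}(\mathcal S)$, replace $\mathcal S$ by $\mathcal S'$.
> 3. Return $\mathcal S$.

A possible output is called *$p$-locally optimal*. The *locality gap* $\mathrm{gap}_z(M,p)\in[1,\infty]$ is the least $\rho\ge1$ such that every $p$-locally optimal solution of every instance with matroid $M$ costs at most $\rho\cdot\mathrm{opt}$. It is infinite if there is no such $\rho$.

Zhang et al. (2024) proved that swaps of size $(\ell+1)^2$ give a gap of at most $4\ell+5$ for REP-$k$-MED, and that swaps of size less than $\ell$ can give an unbounded gap. This suggests that the number of groups governs local search. But consider the rule that no country may supply more than a third of the facilities. It involves hundreds of groups, yet the known bad instances do not satisfy it in any useful way. Or consider $\ell$ overlapping groups, which split the facilities into as many as $2^\ell$ classes. What swap size do these constraints need? More generally, can one read off from a given constraint the exact swap size at which local search starts to work?

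### 1.1 Our Results

The answer is a classical invariant. A *cyclic flat* of a matroid is a flat that is a (possibly empty) union of circuits. The cyclic flats form a lattice under inclusion; see Bonin and de Mier (2008). The *height* $h(M)$ is the largest $h$ for which $M$ has cyclic flats $Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_h$.

**Theorem 1** *Let $M$ be a matroid of rank $k$ and height $h$, and let $p\ge h$. Then*

*(i) $\mathrm{gap}_1(M,p)\le4h+3$;*

*(ii) $\mathrm{gap}_1(M,p)=O(\log k/\log\log k)$ for $k\ge3$, with an absolute implied constant;*

*(iii) $\mathrm{gap}_z(M,p)=O\big((2^z-1)^{zh}\big)$ for $z>1$, with an implied constant depending only on $z$.*

The condition $p\ge h$ is necessary for each individual matroid.

**Theorem 2** *For every matroid $M$, every $z\ge1$, and every $p<h(M)$, we have $\mathrm{gap}_z(M,p)=\infty$. This holds even if all distances are $0$ or $1$.*

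Each bound in Theorem 1 is attained up to a constant factor by group quotas.

**Theorem 3** *Let $z\ge1$, $\ell\ge2$, and $p\ge1$. There is an instance with $\ell$ disjoint groups and quotas summing to $k\le(2p\ell)^\ell$, whose matroid has height $\ell$, such that $\mathrm{opt}>0$ and some $p$-locally optimal solution costs at least $\ell\cdot\mathrm{opt}$ if $z=1$, and at least $(2^z-1)^{z(\ell-1)}\cdot\mathrm{opt}$ if $z>1$.*

These theorems have three consequences.

(i) Constant-size swaps give a constant-factor approximation on a class of matroids if and only if the class has bounded height.

(ii) For $k$-median, every locality gap is either infinite or $O(\log k/\log\log k)$. Taking $p=\ell$ in Theorem 3 gives finite gaps of this order.

(iii) The $k$-median and $k$-means objectives have the same threshold but behave very differently above it. The worst finite gap at height $h\ge1$ is $\Theta(h)$ for the first and $\Theta(9^h)$ for the second. Neither order improves if the swap size is raised to any other function of $h$.

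The height is easy to bound for the constraints mentioned above.

**Proposition 1** *Each of the following families of $k$-sets, if nonempty, is the family of bases of a matroid, whose height $h$ satisfies the stated bound.*

*(i) The sets obeying lower and upper bounds for $\ell$ disjoint groups covering $\mathcal F$: $h\le\ell$. Equality holds if exactly $r[t]$ facilities are required from each $\mathcal G_t$, where $0<r[t]<|\mathcal G_t|$.*

*(ii) The sets obeying only upper bounds for such groups, each bound being at least $\alpha k$ with $\alpha>0$: $h\le\lceil1/\alpha\rceil$.*

*(iii) The sets that can fill $k$ seats, where each seat is reserved for one of $\ell$ possibly overlapping groups and each facility fills one seat: $h\le\ell$.*

Thus 3-swaps give a 15-approximation for $k$-median under the one-third rule, with any number of countries. The overlapping groups in (iii) need swaps of size only $\ell$. By (i), Theorem 1 also implies the guarantee of Zhang et al. (2024).

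### 1.2 Our Techniques

Earlier analyses construct test swaps by balancing the opened and closed facilities of each group. A general matroid has no groups to balance. We work instead with *triangular swaps*, whose pattern of feasible single exchanges is a triangular matrix with a full diagonal. The largest triangular swap has size exactly $h$, and we use this fact three times.

First, we encode bounds on the increased costs as arc lengths in a directed graph. A negative cycle with the fewest vertices is a triangular swap, so an $h$-locally optimal solution admits no negative cycle. Second, shortest paths in this graph give a *price* to each facility. Facilities of distinct prices again yield a triangular swap, so at most $h$ prices occur. Third, a largest triangular swap supports the bad instance of Theorem 2.

Zhang et al. (2024) cancel unwanted cost terms by arranging their swaps into levels. In our proof the prices supply the levels. For a general matroid, the local and optimal solutions need not have equally many facilities on a level. We only know that the prices of the former dominate those of the latter, so the levels may be reweighted only by nondecreasing functions of the price. Each part of Theorem 1 comes from a different choice of such functions.

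### 1.3 Related Work

Without constraints, local search gives a $(3+2/p)$-approximation for $k$-median (Arya et al. 2004) and a $(9+\varepsilon)$-approximation for Euclidean $k$-means (Kanungo et al. 2004). Gupta and Tangwongsan (2008) treated general powers in general metrics, and we use their nearest-facility map. For two groups, Hajiaghayi, Khandekar, and Kortsarz (2012) proved a constant gap, and we use their idea of rerouting clients to a nearby optimal facility. Friggstad and Zhang (2016) showed that the two-group gap tends to 5 as the swap size grows.

Krishnaswamy et al. (2011) introduced matroid median and showed that small swaps fail on a particular partition matroid. Theorem 2 carries their chain construction, also used by Zhang et al. (2024), into every matroid. Local search under quotas has recently been studied for diversity maximization as well (Mahabadi, Narayanan, and Sivashankar 2026; Ansari et al. 2026).

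Linear programming gives constant-factor approximations for matroid median at any height (Krishnaswamy et al. 2011; Swamy 2014; Krishnaswamy, Li, and Sandeep 2018). Our results concern the power of the swap heuristic, and are not new approximation ratios for that problem.

The argument about negative cycles with few vertices, and the use of potentials, come from weighted matroid intersection (Frank 1981; Schrijver 2003, Chapter 41). We prove the versions we need. Replacing a budget by facility prices is the Lagrangian viewpoint of Jain and Vazirani (2001).

## 2 The Approximation Guarantees of the $h$-Swap Heuristic

This section proves Theorem 1. Section 2.1 relates the height to swaps, Section 2.2 bounds the costs of these swaps, and Section 2.3 constructs the prices. Sections 2.4 and 2.5 treat $z=1$ and $z>1$, respectively.

We write $[q]=\{1,\dots,q\}$, use $X+x$ and $X-x$ for adding and removing an element, and denote matroid closure by $\mathrm{cl}$. For a base $\mathcal S$ and a facility $o\notin\mathcal S$, let $\Gamma(o)$ be the unique circuit in $\mathcal S+o$. For $s\in\mathcal S$, the set $\mathcal S-s+o$ is a base if and only if $s\in\Gamma(o)$.

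### 2.1 Characterizing the Test Swaps

A *triangular swap* of size $q$ at a base $\mathcal S$ is a sequence of pairs $(s_1,o_1),\dots,(s_q,o_q)$, with $s_a\in\mathcal S$ and $o_a\notin\mathcal S$, such that

$$s_a\in\Gamma(o_a)\ \text{ for all }a,\qquad s_b\notin\Gamma(o_a)\ \text{ for all }a<b.$$

These conditions force the $2q$ facilities to be distinct.

**Lemma 1** *(i) For a triangular swap as above, let $\mathcal K=\mathcal S\setminus\{s_1,\dots,s_q\}$. Then $s_a\in\mathrm{cl}(\mathcal K\cup\{o_1,\dots,o_a\})$ for each $a$. In particular, $\mathcal K\cup\{o_1,\dots,o_q\}$ is a base.*

*(ii) The largest size of a triangular swap, over all bases, is $h(M)$.*

**Proof** We have $\Gamma(o_a)-s_a\subseteq\mathcal K\cup\{s_1,\dots,s_{a-1},o_a\}$, so the first claim of (i) follows by induction. Hence $\mathcal K\cup\{o_1,\dots,o_q\}$ is a spanning set of size $k$, and thus a base.

For (ii), take a triangular swap of size $q$ and put $Z_a=\mathrm{cl}(\Gamma(o_1)\cup\dots\cup\Gamma(o_a))$ for $0\le a\le q$. The closure of a union of circuits is a cyclic flat. We have $s_a\in Z_a$, whereas $Z_{a-1}\subseteq\mathrm{cl}(\mathcal S-s_a)$ does not contain $s_a$. The chain is therefore strict, and $q\le h(M)$.

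Conversely, let $Z_0\subsetneq\dots\subsetneq Z_h$ be cyclic flats. Choose nested bases $I_0\subsetneq\dots\subsetneq I_h$ of these flats, and extend $I_h$ to a base $\mathcal S$ of $M$. For $a\in[h]$, pick $s_a\in I_a\setminus I_{a-1}$. Since $s_a$ lies in a circuit inside $Z_a$, the set $Z_a-s_a$ spans $Z_a$. So some $o_a\in Z_a-s_a$ lies outside $\mathrm{cl}(I_a-s_a)$. As $\mathcal S\cap Z_a=I_a$, we have $o_a\notin\mathcal S$ and $s_a\in\Gamma(o_a)\subseteq I_a+o_a$. For $b>a$ we have $s_b\notin I_a$, so these pairs form a triangular swap. □

**Proof (of Proposition 1)** We first check base exchange for (i) and (ii). Let $\mathcal S,\mathcal S'$ be feasible and let $s\in\mathcal S\setminus\mathcal S'$. If the group of $s$ meets $\mathcal S'\setminus\mathcal S$, exchange within that group. Otherwise $\mathcal S$ has more facilities of this group than $\mathcal S'$, and fewer of some other group. Replace $s$ by a member of $\mathcal S'\setminus\mathcal S$ from that other group.

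Now consider a triangular swap of size $q$. For $a<b$, the set $\mathcal S-s_b+o_b$ is feasible and $\mathcal S-s_b+o_a$ is not. So $o_1,\dots,o_q$ lie in distinct groups, and $q\le\ell$. Under the exact quotas in (i), one pair from each group forms a triangular swap.

In (ii), for each $a<q$ the set $\mathcal S-s_q+o_a$ is infeasible, so $\mathcal S-s_q$ already attains the upper bound for the group of $o_a$. Hence $(q-1)\alpha k\le k-1$, which gives $q\le\lceil1/\alpha\rceil$.

The sets in (iii) are the bases of a transversal matroid. Fix a seating of $\mathcal S$. Then $\mathcal S-s+o$ can be seated if and only if an alternating path leads from $o$ to a seat of the group for which $s$ is seated. So facilities seated for the same group lie in the same circuits $\Gamma(o)$. In a triangular swap, $\Gamma(o_a)$ contains $s_a$ but not $s_b$ for $a<b$. Thus $s_1,\dots,s_q$ are seated for distinct groups, and $q\le\ell$. □

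### 2.2 Bounding the Increased Costs

For the rest of Section 2, fix a $p$-locally optimal base $\mathcal S$ with $p\ge h$, and an optimal base $\mathcal O$. We may assume $\mathcal S\ne\mathcal O$. Put $\mathcal S^-=\mathcal S\setminus\mathcal O$ and $\mathcal O^+=\mathcal O\setminus\mathcal S$. All circuits $\Gamma(o)$ refer to $\mathcal S$.

For a client $j$, let $s(j)\in\mathcal S$ and $o(j)\in\mathcal O$ be nearest facilities, at distances $S_j$ and $O_j$, and let $U_j=S_j+2O_j$. Define $\mathcal J(s)=\{j:s(j)=s\}$, $\mathcal J^*(o)=\{j:o(j)=o\}$, and $n_o=|\mathcal J^*(o)|$. For $o\in\mathcal O$, let $\tau(o)$ be a nearest facility of $\mathcal S$, with $\tau(o)=o$ if $o\in\mathcal S$. The triangle inequality gives

$$d(o,\tau(o))\le S_j+O_j\quad\text{and}\quad d(j,\tau(o))\le U_j\qquad\text{for }j\in\mathcal J^*(o).\tag{1}$$

The *star* of $s\in\mathcal S^-$ is $P_s=\{o\in\mathcal O^+:n_o>0,\ \tau(o)=s\}$. The remaining members of $\mathcal O^+$ form one more star $P_\perp$, with a dummy center $\perp$. Members of a star are its *leaves*. A star is *proper* if it is nonempty and its center is not $\perp$. For $o\in\mathcal O^+$ and $s\in\mathcal S^-$, define

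$$g_o=\sum_{j\in\mathcal J^*(o)}(S_j^z-O_j^z),\qquad c_s=\sum_{j\in\mathcal J(s)}(U_j^z-S_j^z),$$

and let $c_\perp=0$. For a leaf $o$ of a proper star $P_s$, define

$$w(s,o)=\sum_{o'\in P_s-o}\ \sum_{j\in\mathcal J^*(o')}\big((U_j+d(s,o))^z-U_j^z\big).$$

Here $g_o$ is the gain from opening $o$, while $c_s$ and $w(s,o)$ pay for closing $s$ and letting $o$ stand in for it. Every summand of $c_s$ and $w(s,o)$ is nonnegative.

Let $D$ be the directed graph on $\mathcal S^-\cup\mathcal O^+\cup\{v_0\}$ with the following arcs.

| Arc | Condition | Length |
|---|---|---|
| $o\to s$ | $s\in\Gamma(o)$ | $0$ |
| $s\to o$ | $o\in P_s$ | $c_s+w(s,o)-g_o$ |
| $s\to v_0$ | $P_s=\emptyset$ | $c_s$ |
| $v_0\to o$ | always | $-\max\{g_o,0\}$ |

**Lemma 2** *$D$ has no cycle of negative length.*

**Proof** Suppose otherwise, and let $Y$ be a negative cycle with the fewest vertices. Let $A$ and $B$ be its vertices in $\mathcal S^-$ and $\mathcal O^+$. Only arcs of the first type leave $\mathcal O^+$ or enter $\mathcal S^-$. So the arcs of this type on $Y$, say $o_a\to s_a$ for $a\in[q]$, match $B$ with $A$.

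*The pairs can be ordered to form a triangular swap.* Write $a\leadsto b$ if $a\ne b$ and $s_b\in\Gamma(o_a)$. It suffices to show that this relation is acyclic. If $a\leadsto b$, the arc $o_a\to s_b$ and the part of $Y$ from $s_b$ to $o_a$ form a cycle that misses $s_a$. By minimality, this cycle has nonnegative length. Since $o_a\to s_b$ and $o_a\to s_a$ both have length zero, the part of $Y$ from $s_b$ to $s_a$ has nonnegative length too.

If $\leadsto$ had a cycle, the corresponding parts of $Y$, taken in reverse order, would form a closed walk going around $Y$ a positive number of times. That walk has negative length, a contradiction. By Lemma 1, $\mathcal S'=(\mathcal S\setminus A)\cup B$ is a base and $q\le h\le p$.

*The swap reduces the cost.* For $s\in A$ with $P_s\neq\emptyset$, let $\nu(s)\in P_s\cap B$ be its successor on $Y$. Let $B_0=B$, except that if $Y$ uses an arc $v_0\to o$ with $g_o<0$, we omit this $o$. The length of $Y$ is

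$$\sum_{s\in A}c_s+\sum_{s\in A:\,P_s\ne\emptyset}w(s,\nu(s))-\sum_{o\in B_0}g_o.$$

Assign each client $j$ with $o(j)\in B_0$ to $o(j)$. This accounts for the last sum. Any other client with $s(j)\notin A$ stays where it is. For each remaining client there are two cases.

(i) If $o(j)\in B$ or $\tau(o(j))\notin A$, then $d(j,\mathcal S')\le U_j$. The summand of $j$ in $c_{s(j)}$ covers its increase.

(ii) Otherwise $t=\tau(o(j))$ lies in $A$, and $o(j)\in P_t-\nu(t)$. By (1), $d(j,\mathcal S')\le U_j+d(t,\nu(t))$. The summands of $j$ in $c_{s(j)}$ and $w(t,\nu(t))$ together cover its increase.

Thus $\mathrm{cost}(\mathcal S')-\mathrm{cost}(\mathcal S)$ is at most the length of $Y$, which is negative. This contradicts local optimality. □

### 2.3 Organizing the Facilities by Price

**Lemma 3** *There are prices $\pi:\mathcal S^-\cup\mathcal O^+\to[0,\infty)$ such that*

*(i) $\pi(o)\ge g_o$ for each $o\in\mathcal O^+$;*

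*(ii) for $s\in\mathcal S^-$, we have $\pi(s)\le c_s$ if $P_s=\emptyset$, and $\pi(s)\le\pi(o)+c_s+w(s,o)-g_o$ for each $o\in P_s$;*

*(iii) $\pi$ takes at most $h$ distinct values;*

*(iv) $\sum_{o\in\mathcal O^+}\varphi(\pi(o))\le\sum_{s\in\mathcal S^-}\varphi(\pi(s))$ for every nondecreasing function $\varphi$.*

**Proof** Each $s\in\mathcal S^-$ lies in $\Gamma(o)$ for some $o\in\mathcal O^+$, since otherwise $\mathcal O\subseteq\mathrm{cl}(\mathcal S-s)$. So every vertex of $D$ is reachable from $v_0$. By Lemma 2, we may define $\pi_0(v)$ as minus the distance from $v_0$ to $v$, with $\pi_0(v_0)=0$. The shortest-path inequalities show that $\pi_0$ is nonnegative and satisfies (i) and (ii). Moreover,

$$\pi_0(s)=\max\{\pi_0(o):o\in\mathcal O^+,\ s\in\Gamma(o)\}\qquad\text{for }s\in\mathcal S^-.\tag{2}$$

Set $\pi(s)=\pi_0(s)$ and $\pi(o)=\min\{\pi_0(s):s\in\Gamma(o)\cap\mathcal S^-\}$. The minimum is over a nonempty set because $\mathcal O$ is independent. By (2) we have $\pi(o)\ge\pi_0(o)$, so (i) and (ii) remain true.

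Every value of $\pi$ occurs on $\mathcal S^-$. Choose one facility of $\mathcal S^-$ for each value, and list them as $s_1,\dots,s_m$ by decreasing price. Let $o_a$ attain the maximum in (2) for $s_a$. For $a<b$ we have $\pi_0(s_b)<\pi_0(o_a)$, so $s_b\notin\Gamma(o_a)$. These pairs form a triangular swap, and Lemma 1 gives (iii).

For any $\theta$, the independent set $(\mathcal S\cap\mathcal O)\cup\{o\in\mathcal O^+:\pi(o)\ge\theta\}$ lies in the closure of $(\mathcal S\cap\mathcal O)\cup\{s\in\mathcal S^-:\pi(s)\ge\theta\}$. So the first set is no larger than the second. Hence, for each $a$, the $a$-th largest price in $\mathcal O^+$ is at most the $a$-th largest price in $\mathcal S^-$. As $|\mathcal O^+|=|\mathcal S^-|$, this proves (iv). □

Let $\lambda_1<\dots<\lambda_m$ be the values of $\pi$, where $m\le h$, and put $\pi(\perp)=0$. We now restate Lemma 3 in terms of stars. Define the *mass* of $o\in\mathcal O^+$ by

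$$H_o=\sum_{j\in\mathcal J^*(o)}(S_j+O_j)\ \text{ if }z=1,\qquad H_o=\sum_{j\in\mathcal J^*(o)}U_j^z\ \text{ if }z>1.$$

In both cases $H_o\ge\max\{g_o,0\}$. We write $H(P)$ and $\pi(P)$ for sums over a set $P$, and let $H=H(\mathcal O^+)$. For $s\in\mathcal S^-\cup\{\perp\}$, define

$$e_s=c_s+\sum_{o\in P_s}(H_o-g_o),\qquad\sigma_s=\pi(P_s)-\pi(s)+e_s,$$

$$\Delta_s(\varphi)=\sum_{o\in P_s}\varphi(\pi(o))-\varphi(\pi(s)).$$

Sums over $s$ below range over $\mathcal S^-\cup\{\perp\}$. Let $E=\sum_se_s$. Our aim is to bound the total mass $H$ by a multiple of the total error $E$.

By Lemma 3(iv), every nondecreasing $\varphi$ with $\varphi(0)=0$ satisfies

$$\sum_s\Delta_s(\varphi)\le0,\qquad\text{and in particular}\qquad\sum_s\sigma_s\le E.\tag{3}$$

Lemma 3(i) gives

$$H(P)\le\pi(P)+e_s\qquad\text{for each }P\subseteq P_s.\tag{4}$$

Finally, let $w_s=\min_{o\in P_s}w(s,o)$ if $P_s$ is proper, and $w_s=0$ otherwise. Then

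$$\sigma_s\ge H(P_s)-w_s.\tag{5}$$

For a proper star, this follows by applying Lemma 3(ii) to the minimizing leaf and Lemma 3(i) to the other leaves. For any other star, it follows from Lemma 3(i) and $\pi(s)\le c_s$.

### 2.4 Combining the Levels for $k$-Median

Let $z=1$, and let $\mathrm{opt}_0$ be the sum of $O_j$ over the clients with $o(j)\in\mathcal S$. These clients have $S_j\le O_j$. Therefore $\mathrm{cost}(\mathcal S)+\mathrm{opt}\le H+2\,\mathrm{opt}_0$. Also $E\le4\,\mathrm{opt}-2\,\mathrm{opt}_0$. So for any $L\ge1$,

$$H\le LE\quad\Longrightarrow\quad\mathrm{cost}(\mathcal S)\le(4L-1)\,\mathrm{opt}.\tag{6}$$

We truncate the prices at a threshold $\theta\ge0$. Define

$$\Psi_s(\theta)=\sum_{o\in P_s}\min\{\pi(o),\theta\}-\min\{\pi(s),\theta\}+e_s.$$

Then $\Psi_s(\lambda_m)=\sigma_s$, and (3) gives

$$\sum_s\Psi_s(\theta)\le E\qquad\text{for each }\theta\ge0.\tag{7}$$

**Lemma 4** *Let $\mu_s=\max\{H(P_s)-\sigma_s,0\}$. Every star satisfies*

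*(i) $\sigma_s\ge\sum_{o\in P_s:\,H_o>0}H_o^2/(\mu_s+H_o)$;*

*(ii) $2\sigma_sH(P_s)\ge\sum_{o\in P_s}H_o^2$;*

*(iii) $\Psi_s(\theta)\ge0$ and $\Psi_s(\theta)\ge\sum_{o\in P_s}\min\{H_o,\theta\}-\theta$ for each $\theta\ge0$.*

**Proof** Part (i) is immediate if $\mu_s=0$. Otherwise (5) gives $w_s\ge\mu_s>0$, so the star is proper. Let $N=\sum_{o\in P_s}n_o$. By (1), each leaf satisfies

$$\mu_s\le w(s,o)=(N-n_o)\,d(s,o)\le(N-n_o)H_o/n_o.$$

This rearranges to $n_o/N\le H_o/(\mu_s+H_o)$. Summing over the leaves and multiplying by $\mu_s$, we get

$$H(P_s)-\sigma_s=\mu_s\le\sum_{o\in P_s}\frac{\mu_sH_o}{\mu_s+H_o}=H(P_s)-\sum_{o\in P_s}\frac{H_o^2}{\mu_s+H_o},$$

which proves (i). In particular $\sigma_s\ge0$, so $\mu_s+H_o\le2H(P_s)$ for each leaf, and (ii) follows.

The inequality $\sigma_s\ge0$ says that $\pi(s)\le\pi(P_s)+e_s$. The function $x\mapsto\min\{x,\theta\}$ is nondecreasing, subadditive, and at most $x$ on $[0,\infty)$, so $\Psi_s(\theta)\ge0$. The last claim follows from $\min\{H_o,\theta\}\le\min\{\pi(o),\theta\}+H_o-g_o$. □

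Using the price levels as thresholds gives the first guarantee.

**Lemma 5** *$H\le(h+1)E$.*

**Proof** By (3), (7), and $m\le h$, it suffices to show that each star satisfies

$$H(P_s)\le\sum_{a=1}^{m-1}\Psi_s(\lambda_a)+2\sigma_s.\tag{8}$$

All terms on the right are nonnegative, so we may assume $H(P_s)>0$. Let $y$ be the highest price of a leaf, and let $T$ be the set of leaves of price $y$. Choose $\eta\in T$ of least mass, and put $R=H(P_s\setminus T)$.

For $\theta\le y$, the term of $\eta$ in $\Psi_s(\theta)$ equals $\theta$, which is at least the subtracted term. So by (4), $\Psi_s(\theta)$ is at least the mass of the leaves other than $\eta$ whose price is at most $\theta$. We apply this with $\theta=y$ and, if $T\ne P_s$, with $\theta$ equal to the highest price in $P_s\setminus T$. This gives

$$\Psi_s(y)\ge H(P_s)-H_\eta,\qquad\sum_{a:\,\lambda_a<y}\Psi_s(\lambda_a)\ge R.\tag{9}$$

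Suppose $y<\lambda_m$. Lemma 4(ii) gives

$$2\sigma_s\ge\frac{H_\eta H(T)}{H(P_s)}=H_\eta-\frac{H_\eta R}{H(P_s)}\ge H_\eta-R.$$

Adding both inequalities of (9) yields (8).

Suppose $y=\lambda_m$. Then $\sigma_s=\Psi_s(y)$, so (9) gives $\mu_s\le H_\eta\le H_o$ for each $o\in T$. Lemma 4(i) now gives $2\sigma_s\ge H(T)$. Adding the second inequality of (9) yields (8). □

Averaging over a continuous range of thresholds removes the dependence on $h$.

**Lemma 6** *For every real $q>4$, we have $H\le8\left(q+\dfrac{\ln(kq/2)}{\ln(q/4)}\right)E$.*

**Proof** Assume $H>0$. Call a star *large* if $H(P_s)>H/(2k)$. At most $k$ stars are nonempty, so the large stars have total mass at least $H/2$. A large star is *concentrated* if its leaves of mass greater than $H(P_s)/q$ carry at least half of $H(P_s)$. Otherwise it is *spread*.

For a concentrated star, $\sum_{o\in P_s}H_o^2\ge H(P_s)^2/(2q)$, so Lemma 4(ii) gives $H(P_s)\le4q\sigma_s$. Since every $\sigma_s$ is nonnegative, (3) bounds the total mass of these stars by $4qE$.

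For a spread star and $\theta\in[H(P_s)/q,\,H(P_s)/4]$, Lemma 4(iii) gives

$$\Psi_s(\theta)\ge H(P_s)/2-\theta\ge H(P_s)/4.$$

This range of $\theta$ lies inside $I=[H/(2kq),\,H/4]$. Integrate (7) over $I$ against $d\theta/\theta$. Since every $\Psi_s$ is nonnegative,

$$\frac{\ln(q/4)}4\sum_{s\text{ spread}}H(P_s)\le E\ln(kq/2).$$

Adding the bounds for the two kinds of large star proves the lemma. □

Theorem 1(i) follows from (6) and Lemma 5. Theorem 1(ii) follows from (6) and Lemma 6 with $q=8\sqrt{\ln k}$.

### 2.5 Combining the Levels for Higher Powers

Let $z>1$, and put

$$\beta=2^z-1,\qquad\kappa=(3/2)^{1/z}-1,\qquad\Lambda=(1+1/\kappa)^z.$$

Since $0<\kappa<1$, we have $\Lambda\ge\beta>1$. Let $R_s=H(P_s)-\max_{o\in P_s}H_o$, with $R_s=0$ for an empty star. The next lemma limits how much a star can amplify prices, and reduces our task to bounding $\sum_sR_s$.

**Lemma 7** *Every star satisfies $\pi(s)\le\beta(\pi(P_s)+e_s)$ and $H(P_s)\le2\sigma_s+2\Lambda R_s$.*

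**Proof** We claim that

$$w_s\le\beta H(P_s)\qquad\text{and}\qquad w_s\le H(P_s)/2+\Lambda R_s.\tag{10}$$

Only proper stars need an argument. For a leaf $o$, let $\delta_o=(H_o/n_o)^{1/z}$. By (1), $d(s,o)\le\delta_o$. Minkowski's inequality then gives

$$w(s,o)\le\sum_{o'\in P_s-o}n_{o'}\big((\delta_{o'}+\delta_o)^z-\delta_{o'}^z\big).\tag{11}$$

Let $\gamma$ be a leaf minimizing $\delta_o$, and let $\eta$ be a leaf maximizing $H_o$. For $o=\gamma$, the summand of $o'$ in (11) is at most $\beta H_{o'}$. This proves the first bound in (10).

If $\delta_\gamma\le\kappa\delta_\eta$, the summand of $\eta$, if present, is at most $((1+\kappa)^z-1)H_\eta=H_\eta/2$. So $w(s,\gamma)\le H_\eta/2+\beta R_s$. Otherwise $\delta_\eta\le\delta_{o'}/\kappa$ for every leaf $o'$, and (11) gives $w(s,\eta)\le\Lambda R_s$. This proves the second bound in (10).

By (5), (10), and (4),

$$\pi(s)\le\pi(P_s)+e_s+(\beta-1)H(P_s)\le\beta(\pi(P_s)+e_s).$$

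The other assertion follows from (5) and the second bound in (10). □

To offset this amplification, we would like to multiply the price levels by geometrically decreasing weights. The resulting function need not be monotone, so we use its largest nondecreasing minorant.

**Lemma 8** *$\sum_sR_s\le WE$, where $W=1+\beta+\dots+\beta^h$.*

**Proof** Let $W_m=1$ and $W_{a-1}=\beta W_a+1$ for $a\in[m]$, so that $W_0\le W$. Define $\varphi(0)=0$ and

$$\varphi(x)=\min\{W_b\lambda_b:b\in[m],\ \lambda_b\ge x\}\qquad\text{for }0<x\le\lambda_m.$$

This function is nondecreasing, and $\varphi(x)\ge x$. By (3), it suffices to prove $\Delta_s(\varphi)\ge R_s-We_s$ for each star. There are three cases.

(i) If $\pi(s)=0$, then $\Delta_s(\varphi)\ge\pi(P_s)\ge R_s-e_s$ by (4).

(ii) If some leaf $o$ has $\varphi(\pi(o))\ge\varphi(\pi(s))$, then $\Delta_s(\varphi)\ge\pi(P_s-o)\ge R_s-e_s$ by (4).

(iii) Otherwise $\pi(s)=\lambda_a>0$ for some $a$, and every leaf has $\varphi(\pi(o))<\varphi(\lambda_a)$. For a leaf of positive price, the minimum defining $\varphi(\pi(o))$ is therefore attained at an index $b<a$. Hence $\varphi(\pi(o))\ge W_{a-1}\pi(o)$ for every leaf. Using $\varphi(\lambda_a)\le W_a\lambda_a$, Lemma 7, and (4), we obtain

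$$\Delta_s(\varphi)\ge W_{a-1}\pi(P_s)-\beta W_a(\pi(P_s)+e_s)=\pi(P_s)-\beta W_ae_s\ge H(P_s)-W_{a-1}e_s.$$

The required inequality holds in each case. □

**Proof (of Theorem 1(iii))** Lemmas 7 and 8, together with (3), give $H\le2E+2\Lambda WE\le4\Lambda WE$. Put $V=\sum_jU_j^z$ and $Q=\sum_jO_jU_j^{z-1}$.

We have $U_j^z-S_j^z\le2zO_jU_j^{z-1}$ and $O_j^z\le O_jU_j^{z-1}$, so $E\le(4z+1)Q$. A client not counted in $H$ has $o(j)\in\mathcal S$, and hence $U_j\le3O_j$. Therefore

$$V\le H+3Q\le\big(4(4z+1)\Lambda W+3\big)Q.$$

Hölder's inequality gives $Q\le\mathrm{opt}^{1/z}V^{1-1/z}$. It follows that

$$\mathrm{cost}(\mathcal S)\le V\le\big(4(4z+1)\Lambda W+3\big)^z\,\mathrm{opt}.$$

Since $W\le\beta^{h+1}/(\beta-1)$, the factor is $O(\beta^{zh})$ for fixed $z>1$. □

## 3 The Locality Gap of the $(h-1)$-Swap Heuristic

This section proves Theorem 2. Let $h=h(M)>p$. By Lemma 1, some base $\mathcal S$ has a triangular swap $(s_1,o_1),\dots,(s_h,o_h)$. Put $\mathcal K=\mathcal S\setminus\{s_1,\dots,s_h\}$, and let $\mathcal O$ be the base $\mathcal K\cup\{o_1,\dots,o_h\}$.

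Fix a positive integer $N$. We create $k$ *busy* locations with $N$ clients each. They hold the facility sets

$$\{o_1\},\qquad\{s_a,o_{a+1}\}\ \text{ for }a\in[h-1],\qquad\{i\}\ \text{ for }i\in\mathcal K.$$

All other facilities share a location without clients. One last location holds a single client and no facility. Distinct locations are at distance 1.

A base that misses exactly $q$ busy locations costs $qN+1$. So $\mathrm{cost}(\mathcal O)=1$ and $\mathrm{cost}(\mathcal S)=N+1$.

Let $\mathcal S'$ be a base cheaper than $\mathcal S$. It meets every busy location, so it contains $\mathcal K+o_1$. Suppose it contains $\mathcal K\cup\{o_1,\dots,o_a\}$ for some $a<h$. By Lemma 1(i) this set spans $s_a$, so $s_a\notin\mathcal S'$. To meet the location $\{s_a,o_{a+1}\}$, the base $\mathcal S'$ must contain $o_{a+1}$. By induction, $\mathcal S'=\mathcal O$.

The only improving swap therefore has size $h>p$, and $\mathcal S$ is $p$-locally optimal. Since $N$ is arbitrary, Theorem 2 follows.

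## 4 The Locality Gap Above the Threshold

This section proves Theorem 3. The instance stacks stars that amplify prices as in Lemma 7. It links the highest and lowest prices through a hub similar to the tight examples of Arya et al. (2004) and Kanungo et al. (2004). Let

$$\beta=2^z-1,\qquad b=2p\ell,\qquad N=b^{\ell-1},\qquad\varepsilon=\beta^{-(\ell-1)}.$$

The quotas are $r[t]=b^{\ell-t}$ for $t\in[\ell]$, and $k=\sum_tr[t]\le b^\ell$. Define

$$\lambda_1=(1+2\varepsilon)^z-1\ge2\varepsilon,\qquad\lambda_t=(b-p)\beta\lambda_{t-1}\quad(2\le t\le\ell).$$

By Bernoulli's inequality, each $t\in[\ell]$ satisfies

$$r[t]\lambda_t=N\beta^{t-1}\Big(1-\frac1{2\ell}\Big)^{t-1}\lambda_1\ge N\beta^{t-1}\Big(\frac12+\frac1{2\ell}\Big)\lambda_1.\tag{12}$$

The instance consists of the following trees, each with its shortest-path metric.

(i) The *hub* has a facility $o^*\in\mathcal G_\ell$ and $N$ clients, each joined to $o^*$ by an edge of length $\varepsilon$. Each of these clients is also joined to its own *outer* facility of $\mathcal G_1$ by an edge of length 1.

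(ii) For $2\le t\le\ell$, there are $r[t]$ *stars of level $t$*. Each has a center in $\mathcal G_t$ and $b$ leaves in $\mathcal G_{t-1}$, joined to the center by edges of length $\lambda_{t-1}^{1/z}$. There is one client at each leaf.

Let $\mathcal S$ consist of the outer facilities and all centers. Let $\mathcal O$ consist of $o^*$ and all leaves. Points in different trees are at a common distance that exceeds the diameter of every tree and whose $z$-th power exceeds $\mathrm{cost}(\mathcal S)$.

Both $\mathcal S$ and $\mathcal O$ contain exactly $r[t]$ facilities of $\mathcal G_t$, and $|\mathcal G_t|=2r[t]$. So the height is $\ell$ by Proposition 1. The hub clients ensure that $\mathrm{opt}>0$. We have

$$\mathrm{cost}(\mathcal O)=N\varepsilon^z,\qquad\mathrm{cost}(\mathcal S)=N+\sum_{t=1}^{\ell-1}r[t]\lambda_t.$$

The ratio is at least $\varepsilon^{-z}=\beta^{z(\ell-1)}$. If $z=1$, then $\varepsilon=1$ and (12) gives $r[t]\lambda_t\ge N$, so the ratio is at least $\ell$.

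It remains to show that $\mathcal S$ is $p$-locally optimal. A swap that leaves some tree without an open facility does not improve the cost, so consider any other feasible swap of size at most $p$. Charge a price of $\lambda_t$ for each open facility of $\mathcal G_t$. All feasible solutions have the same total price. It therefore suffices to show that cost plus price does not decrease in any tree.

*A star of level $t$ in which $q\le p$ leaves are opened.* Each opened leaf saves $\lambda_{t-1}$ in cost and adds $\lambda_{t-1}$ in price. If the center stays open, nothing else changes. If it is closed, the other $b-q$ clients travel twice as far, and the net change is $(b-q)\beta\lambda_{t-1}-\lambda_t\ge0$.

*The hub, in which $q\le p<N$ outer facilities are closed.* If $o^*$ stays closed, then $q$ clients move from distance 1 to distance $1+2\varepsilon$. The cost rises by $q\lambda_1$, and the price falls by the same amount. If $o^*$ is opened, the cost falls by at most $N$, and the price rises by at least $\lambda_\ell-p\lambda_1$. Since $r[\ell]=1$ and $p\le N\beta^{\ell-1}/(2\ell)$, inequality (12) gives

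$$\lambda_\ell-p\lambda_1\ge N\beta^{\ell-1}\lambda_1/2\ge N.$$

So no swap of size at most $p$ improves $\mathcal S$, which proves Theorem 3.

## 5 Conclusions

For every matroid constraint, local search has a finite locality gap exactly when the swap size reaches the height of the lattice of cyclic flats. For exact quotas this height is the number of groups, which explains the role of that number in earlier work. For other natural constraints it can be far smaller. The worst finite gap is $\Theta(h)$ for $k$-median and $\Theta(9^h)$ for metric $k$-means. In terms of the rank, it is $\Theta(\log k/\log\log k)$ for $k$-median.

We have not determined the leading constants in these bounds. Our exponential lower bound uses a non-Euclidean metric, so the growth rate for Euclidean $k$-means remains open. It would also be interesting to find the corresponding threshold for constraints that are not matroids, such as intersecting groups in which a facility counts towards all of its groups at once.
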